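# On the Cognitive Interference Channel with Unidirectional Destination Cooperation: Rates Beyond All Product Extensions of the Chu–Su Region

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the cognitive interference channel with unidirectional destination cooperation (CIFC-UDC), the secondary destination decodes its own message and also relays for the primary user. We derive a new single-letter achievable rate region for the discrete memoryless CIFC-UDC. Its main ingredient is *steering*: the cognitive sender chooses what the relay decodes so that the next relay codeword is correlated with the next primary codeword.

The region contains that of Chu and Su. On explicit channels it also contains rate pairs that their theorem cannot approach, even when applied to arbitrarily many channel uses at once. On a family of deterministic channels, the primary rate at a fixed secondary rate improves by a factor tending to two. The new region gives the capacity region, in computable form, of a class of channels with one-sided additive interference in which the primary destination observes the relay's input.

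We also equip the region with stationary state variables, following Salek and Smith. This version achieves, on a family of three-node relay channels, asymptotically twice the rate of every product extension of the Chong–Motani–Garg bound. With unrestricted state alphabets, it equals the capacity region of every discrete memoryless CIFC-UDC.

## I. INTRODUCTION

A secondary user that borrows licensed spectrum can repay the primary user by helping it. In the *cognitive interference channel* (CIFC) [3], the help comes from the secondary sender, which knows the primary message. In the CIFC-UDC, introduced by Chu [4], the secondary destination helps as well, by acting as a relay.

Chu and Su [1, Theorem 1] gave a unified achievable region $\mathcal R_{CS}$ for this model. It contains Marton's region for the broadcast channel [5], the region of Rini, Tuninetti and Devroye for the CIFC [6], and Bross's region for the partially cooperative relay broadcast channel [7]. It also contains the Chong–Motani–Garg (CMG) refinement [8] of the Cover–El Gamal relay bound [9]. Capacity was found for degraded channels and for some semideterministic channels in [1], [2], [10]. We know of no later enlargement of $\mathcal R_{CS}$ for the general model.

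More is known in special cases. Huang, Liu and Liu [11] showed that Marton's region can grow when applied to two channel uses. Salek and Smith [12] characterized the broadcast capacity region through stationary auxiliary variables of unbounded cardinality. For the relay channel, Kang and Ulukus [13] proposed a scheme that preserves source–relay correlation, without proving a strict gain.

We therefore compare with a stronger benchmark than $\mathcal R_{CS}$. For a channel $\omega$, let

$$\mathcal R_{CS}^\infty=\operatorname{cl}\bigcup_{\ell\ge1}\tfrac1\ell\,\mathcal R_{CS}(\omega^{\otimes \ell}).$$

When there is no relay input, this is already the capacity region: take the two messages of a good code as the private auxiliaries. In particular, it includes the gains of [11], [12].

One restriction survives all these product extensions. The primary sender and the relay are conditionally independent given the part of the primary message that the relay has decoded. We remove this restriction and obtain the following results.

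1. Theorem 1 gives achievable regions $\mathcal R_0\subseteq\mathcal R$. The region $\mathcal R_0$ is an ordinary single-letter region and contains $\mathcal R_{CS}$ (Theorem 4). The region $\mathcal R$ also allows state variables.
2. $\mathcal R_0$ is the capacity region of the additive class in Definition 3 (Theorem 2).
3. For some channels in this class, $\mathcal R_0$ is strictly larger than $\mathcal R_{CS}^\infty$. On a deterministic family, the ratio of primary rates at a fixed secondary rate is at least $2-o(1)$ (Theorem 5).
4. On a family of relay channels, one symbol of memory gives a ratio of at least $2-o(1)$ over $\mathcal R_{CS}^\infty$ (Theorem 6).
5. $\mathcal R$ is always the capacity region (Theorem 3). This step adapts [12]. It has no cardinality bounds and gives no algorithm for computing capacity.

Section II defines the model, Section III presents the region, and Section IV gives the capacity results. Section V contains the comparisons. Technical proofs are in the appendices.

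## II. NOTATIONS, DEFINITIONS AND CHANNEL MODEL

### A. Notations

All alphabets are finite and logarithms are binary. Typicality is as in [14], and $\delta$ denotes quantities that vanish with the typicality parameter. Conditional distributions on null events are arbitrary. We ignore integer rounding.

### B. Definitions and Channel Model

*Definition 1:* A discrete memoryless CIFC-UDC is a channel $\omega(y_1,y_2|x_1,x_2,x_3)$. The messages $W_1,W_2$ are independent and uniform. Sender 1 transmits $X_1^n(W_1)$ and sender 2 transmits $X_2^n(W_1,W_2)$. Destination 2, also called the relay, transmits $X_{3i}(Y_2^{i-1})$. Destination $k$ estimates $W_k$ from $Y_k^n$. The capacity region $\mathcal C$ is the closure of the rate pairs attainable with vanishing average error probability.

Our codes may use shared and private randomness, since a good realization can be fixed afterwards.

## III. A NEW ACHIEVABLE RATE REGION

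We retain the rate splitting, Gel'fand–Pinsker and Marton binning, interference forwarding and backward decoding of [1], and add the following.

- **Steering.** The index that the relay forwards has a free part. Sender 2 selects it, one block ahead, to correlate the relay's codeword with that of sender 1. The selection uses the backward encoding of Lim, Kim and Kim [15]. Correlating two transmitters by Marton coding appears in [16], [17]. Here sender 1 receives no coordinating message.
- **Quantization after private decoding.** The relay's quantizer may depend on its own private codeword. See [18] for related schemes with conferencing decoders.
- **Selective decoding.** Destination 1 ignores indices that it cannot decode, as in [19]. This removes all side constraints.
- **Registers.** The terminals may carry stationary states, as in [12]. Registers also allow the correlation-preserving forwarding proposed in [13].

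We use seven auxiliary variables $T,U,S,Q,C,V,Z$, each of which contains its *parents* as components:

$$U\supseteq T,\quad S\supseteq U,\quad Q\supseteq T,\quad C\supseteq(U,Q),\quad V\supseteq(S,C),\quad Z\supseteq C.$$

Their joint law is determined by $p(v,z)$ and is otherwise arbitrary. Sender 1 knows $T,U,S$, and the relay knows $T,Q$ in advance. The layer $C$ is common, while $V$ and $Z$ are meant for destinations 1 and 2.

*Definition 2:* A *plain law* has the form

$$p(v,z)\,p(x_1|s)\,p(x_2|v,z)\,p(x_3|q)\,\omega(y_1,y_2|x_1,x_2,x_3)\,p(\hat y|z,x_3,y_2).\tag{1}$$

For such a law, put $\tilde X=X_3$, $O_1=Y_1$ and $O_2=Y_2$.

A *law with registers* $G=(G_1,G_2,G_3)$ and $A=(A_1,A_2)$ has the form

$$\begin{aligned}&p(v,z)\,p(\tilde x|q)\,p(g)\,p(x_1,g_1'|s,g_1)\,p(x_2,g_2'|v,z,g_2)\,p(x_3|\tilde x,g_3)\\&\times\omega(y_1,y_2|x_1,x_2,x_3)\,p(g_3'|y_2,g_3)\,p(\hat y|z,\tilde x,y_2,g_3)\,p(a'|g').\end{aligned}\tag{2}$$

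Here $A_k=\psi_k(Y_k,A_k')$ for functions $\psi_k$, and $(G,A)$ must have the same distribution as $(G',A')$. Put $O_1=(Y_1,A_1')$ and $O_2=(Y_2,G_3,A_2')$. Plain laws are special cases with constant registers.

For either kind of law, define

$$\alpha=I(Q;U|T),\quad\beta=I(C;S|U),\quad\gamma_0=I(Z;S|C),\quad\gamma=I(Z;V|C),$$

$$\Delta=I(\hat Y;Z,O_2|V,\tilde X,O_1),$$

and

$$\begin{aligned}D_1&=I(V,\tilde X;O_1)-\Delta,&E_1&=I(Z;O_2|Q,\tilde X),\\D_2&=I(V,\tilde X;O_1|U)-\Delta,&E_2&=I(Z;O_2|U,Q,\tilde X),\\D_3&=\min\{I(V,\tilde X;O_1|C)-\Delta,\ I(V;O_1,\hat Y|C,\tilde X)\},&E_3&=I(Z;O_2|C,\tilde X).\end{aligned}$$

The chain rule gives $E_1\ge E_2\ge E_3\ge0$ and $\gamma\ge\gamma_0$.

***Theorem 1:*** *For a law $p$ of the form (1) or (2), let $\mathcal R(p)$ be the set of nonnegative pairs satisfying*

$$\begin{aligned}R_1&\le D_1,\\R_2&\le E_2-\alpha-\beta-\gamma_0,\\R_1+R_2&\le\min\{D_1+E_3,\ D_1+E_2-\alpha-\beta,\ D_2+E_1-\beta,\ D_3+E_1\}-\gamma,\\R_1+2R_2&\le D_2+E_1+E_3-\beta-\gamma_0-\gamma.\end{aligned}\tag{3}$$

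*Let $\mathcal R_0$ and $\mathcal R$ be the closures of $\bigcup_p\mathcal R(p)$ over plain laws and over laws with registers, respectively. Then $\mathcal R_0\subseteq\mathcal R\subseteq\mathcal C$ for every discrete memoryless CIFC-UDC.*

*Proof:* Fix $p$ and $(R_1,R_2)\in\mathcal R(p)$. We need two lemmas, proved in Appendices (A) and (B).

***Lemma 1:*** *There are $\rho\in[0,R_1]$, $r_1\ge0$ and $r_2\ge\gamma_0$ with $r_1+r_2=\gamma$ such that, with $\sigma=(R_2+r_2-E_3)^+$,*

$$\begin{aligned}&\text{(a) }R_1+\sigma+r_1\le D_1,&&\text{(d) }\rho+R_2+r_2\le E_1-\beta,\\&\text{(b) }R_1-\rho+\sigma+r_1\le D_2,&&\text{(e) }R_2+r_2\le E_2-\alpha-\beta,\\&\text{(c) }R_1-\rho+r_1\le D_3+\beta,&&\text{(f) }R_2+r_2-\sigma\le E_3,\end{aligned}\tag{4}$$

*where (b) and (c) are asserted only if $\rho<R_1$.*

A *run* consists of $\kappa$ channel uses driven by i.i.d. copies of $(V,Z,\tilde X)$. The register $G$ starts from an independent sample of $p(g)$ and evolves by the kernels in (2). For the analysis only, we draw the last $A'$ from $p(a'|g')$ and compute the earlier values backwards with $\psi_1,\psi_2$.

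***Lemma 2:*** *Every step of a run has law $p$. If $\omega(y_2|x_1,x_2,x_3)$ does not depend on $x_2$, then $R_2=0$. If it depends on neither $x_1$ nor $x_2$, then also $E_1=0$.*

Call the last case *degenerate*. There, (4d) and (4e) force $\alpha=\beta=\gamma_0=r_2=\rho=\sigma=0$.

**Rate Assignment**

Fix a small $\eta>0$ and put $\hat I=I(\hat Y;Z,O_2|C,\tilde X)$. We use indices $j,i,m,k,l,h$. Set

$$(R_j,R_i)=\begin{cases}(\rho,\ R_1-\rho-4\eta),&\rho<R_1,\\(R_1-4\eta,\ 0),&\rho=R_1>0,\\(0,0),&R_1=0,\end{cases}$$

$$R_m=\sigma+\alpha+\beta+\eta,\quad R_k=r_1+\eta,\quad R_l=R_2+r_2-\sigma,\quad R_h=\hat I+\eta.$$

In the degenerate case, take $R_m=0$ instead, so that $j,m,l$ are constant.

Let $\sigma_0=\min\{\sigma,R_2\}$. The index $m$ consists of a part of $W_2$ of rate $\sigma_0$ and a free part $m^\circ$. The index $l$ consists of a part of $W_2$ of rate $R_2-\sigma_0$ and a free part $l^\circ$. The rate of $l^\circ$ is $r_2-\sigma+\sigma_0$, which equals $r_2$ or $E_3$ and so is nonnegative. Outside the degenerate case,

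$$R_{m^\circ}\ge\alpha+\beta+\eta,\qquad R_{m^\circ}+R_{l^\circ}=\alpha+\beta+r_2+\eta.\tag{5}$$

**Codebook Construction**

There are $B$ blocks of length $n$, with independent codebooks. In block $b$, generate each codeword symbolwise from its conditional distribution given its parents, as in Table I.

TABLE I. CODEWORDS OF BLOCK $b$

| Layer | Parents | Labels |
|---|---|---|
| $T$ | none | $j_{b-1}$ |
| $U$ | $T$ | $j_{b-1},j_b$ |
| $S$ | $U$ | those of $U$, and $i_b$ |
| $Q$ | $T$ | $j_{b-1},m_{b-1}$ |
| $C$ | $U,Q$ | those of $U,Q$, and $m_b$ |
| $V$ | $S,C$ | those of $S,C$, and $k_b$ |
| $Z$ | $C$ | those of $C$, and $l_b$ |
| $\tilde X$ | $Q$ | those of $Q$, and $h_{b-1}$ |
| $\hat Y$ | $C,\tilde X$ | those of $C,\tilde X$, and $h_b$ |

For fixed labels, the first seven layers are i.i.d. with law

$$p_0=p(s)\,p(q|t)\,p(c|u,q)\,p(v|s,c)\,p(z|c).$$

Set $j_B=m_B=h_0=1$. If $R_1>0$, let $W_1$ take $2^{n[B(R_j+R_i)-R_h-\eta]}$ values, and assign to each value an independent uniform tuple $(j_{b-1},i_b)_{b=1}^B$. The $nBR_2$ bits of $W_2$ fill the message parts of $(m_{b-1},l_b)_{b=1}^B$.

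**Encoding and Transmission**

Before transmission, sender 2 proceeds through $b=B,\dots,1$. With $m_b$ already fixed, it selects $\theta=(m^\circ_{b-1},k_b,l^\circ_b)$ with probability proportional to the likelihood ratio $p^{\otimes n}/p_0^{\otimes n}$ of the seven resulting codewords. This is the steering step.

Each block is divided into segments of length $\kappa$. At the start of each segment, shared randomness supplies a fresh sample of $G$. The three transmitters generate their inputs from their codewords and registers according to (2).

Outside the degenerate case, we add short phases in which an ordinary point-to-point code carries information to the relay, with the other inputs frozen. Sender 2 operates this link if $\omega(y_2|x_1,x_2,x_3)$ depends on $x_2$. Otherwise $R_2=0$, so sender 1 can reproduce every choice of sender 2, and it operates the link. The link carries $(j_0,m_0)$ before block 1. After block $b$, it carries $2n\eta$ bits of an independent, uniformly random hash of $(j_b,m_b,l_b)$.

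**Decoding**

A destination can compute $o_k^n$ from its observations once the terminal value of $A_k'$ in each segment is specified. In every typicality test it tries all these values. We take $\kappa$ so large that there are at most $2^{n\delta}$ possibilities.

*Decoder 2.* After block $b$, the relay finds the unique $(j_b,m_b,l_b)$ that matches the hash and makes $(z^n,\tilde x^n,o_2^n)$ typical. It then selects $h_b$ with probability proportional to

$$p^{\otimes n}(\hat y^n|z^n,\tilde x^n,y_2^n,g_3^n)\big/p^{\otimes n}(\hat y^n|c^n,\tilde x^n).$$

*Decoder 1.* This decoder ignores a fixed set $\mathcal E^*$ of indices, specified in Appendix (C), and all layers labelled by them. For each possible $h_B$, it proceeds through $b=B,\dots,1$. In block $b$, it finds the unique values of the retained indices among $(j_{b-1},i_b,m_{b-1},k_b,h_{b-1})$ that make the retained codewords typical with $o_1^n$. This produces a list of at most $2^{nR_h}$ tuples. It outputs the unique message whose tuple is on the list.

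**Probability of Error Analysis**

Appendix (C) shows that the error probability vanishes as $n\to\infty$. The total length is $n[B+O(\eta B)+O(1)]$, with constants depending only on $\omega$ and $p$. Letting $B\to\infty$ and then $\eta\to0$ gives $(R_1,R_2)\in\mathcal C$. ∎

## IV. TWO CAPACITY RESULTS

### A. Channels with One-Sided Additive Interference

*Definition 3:* Let $\mathbb G$ be a finite abelian group and $\lambda=\log|\mathbb G|$. An *additive Z-CIFC-UDC* has $X_1=(X_a,X_b)$ and

$$Y_1=(X_3,\ Y_a,\ X_b+N),\qquad (Y_a,N,Y_2)\sim p(y_a|x_a,x_3)\,p(n|x_2)\,p(y_2|x_2),$$

where $X_b,N\in\mathbb G$ and the three component channels are arbitrary.

Thus the secondary link is free of interference, the secondary sender causes the interference $N$, and destination 1 sees the relay's input. Related additive models without cognition were solved in [20], [21].

***Theorem 2:*** *For an additive Z-CIFC-UDC, $\mathcal C=\mathcal R_0$. This region is the set of nonnegative pairs satisfying*

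$$\begin{aligned}R_1&\le\Gamma+H(X_3|T),\\R_2&\le I(X_2;Y_2)-I(X_a;X_3|T),\\R_1+R_2&\le\Gamma+H(X_3|T)+I(X_2;Y_2|K),\\R_1+R_2&\le\Gamma+I(X_2;Y_2)\end{aligned}\tag{6}$$

*for some $p(t,x_a,x_3)p(k,x_2)$ with $|\mathcal T|\le4$ and $|\mathcal K|\le|\mathcal X_2|+2$, where*

$$\Gamma=\lambda-H(N|K)+I(X_a;Y_a|X_3,T).$$

*Proof:* Let $X_b$ be uniform and independent of $(T,X_a,X_3,K,X_2)$. Use the plain law with constant $\hat Y$ and

$$U=T,\quad S=(T,X_1),\quad Q=(T,X_3),\quad C=(Q,K),\quad V=(S,C),\quad Z=(C,X_2).$$

Then $\alpha=\gamma_0=\gamma=\Delta=0$ and $\beta=I(X_a;X_3|T)$. Moreover,

$$D_1\ge D_2=\Gamma+H(X_3|T),\quad D_3=\Gamma,\quad E_1=E_2=I(X_2;Y_2),\quad E_3=I(X_2;Y_2|K).$$

Each inequality of (3) follows from one line of (6), or from the sum of its second line with its first or third. The converse is in Appendix (D). ∎

The term $I(X_a;X_3|T)$ is the price of steering, and the converse shows that it must be paid.

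### B. The General Channel

***Theorem 3:*** *If the finite auxiliary and register alphabets are unrestricted in size, then $\mathcal R=\mathcal C$ for every discrete memoryless CIFC-UDC.*

*Proof:* We adapt the delayed-transmission construction of [12]. Let $(R_1,R_2)\in\mathcal C$ and $\epsilon>0$. Take independent $S,Z$ with entropies $(R_1-\epsilon)^+$ and $(R_2-\epsilon)^+$. Lossless compression followed by channel coding gives codes of length $n$ that convey $S^n$ to destination 1 and $Z^n$ to destination 2 with vanishing error. (Shift the compressed indices uniformly at random, then fix good shifts.)

Divide two-sided time into frames of length $n$, with a uniformly random offset. Transmit the i.i.d. symbols of each frame during the next frame. The resulting process is stationary. Let every register contain the current position in the frame, together with the following data:

- $G_1$ holds the preceding $2n$ symbols $S$.
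- $G_2$ holds the preceding $2n$ pairs $(S,Z)$.
- $G_3$ holds the preceding $n$ outputs $Y_2$.
- $A_k$ holds the $2n$ outputs $Y_k$ starting from the current time.

Put $V=S$ and let the other auxiliaries be constant. The current pair $(S,Z)$ is independent of $G$. Future outputs are generated from $G'$, fresh symbols and fresh noise, so (2) holds. Also, $A_k$ is a function of $(Y_k,A_k')$.

Each $O_k$ contains the position and all outputs $Y_k$ of the next frame. By Fano's inequality, $I(S;O_1)\to H(S)$ and $I(Z;O_2)\to H(Z)$. For this law, (3) is the rectangle $R_1\le I(S;O_1)$, $R_2\le I(Z;O_2)$. Hence $\mathcal C\subseteq\mathcal R$. ∎

## V. COMPARISON WITH OTHER EXISTING ACHIEVABLE RATE REGIONS

### A. The Chu–Su Region

Theorem 1 of [1] ends with four rules for dropping constraints. The fourth, which excuses the relay from decoding the public primary message, cannot be valid. If $Y_1=X_3$ and $Y_2$ is constant, it gives $R_1=\log|\mathcal X_3|$ with $U_{1p}=X_3$, although no communication is possible. Throughout, $\mathcal R_{CS}$ denotes their region with the first three rules.

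***Theorem 4:*** *Every pair in $\mathcal R_{CS}$ belongs to $\mathcal R(p)$ for a plain law under which $X_1-U-X_3$ is a Markov chain. In particular, $\mathcal R_{CS}\subseteq\mathcal R_0$.*

*Proof:* Given the variables of [1, Theorem 1], put $\hat Y=\hat Y_2$ and

$$T=U_{1p},\quad U=(T,U_1),\quad S=(U,V_1),\quad Q=(T,U_{2p}),$$
$$C=(U,Q,U_2),\quad V=(S,C,V_{12}),\quad Z=(C,V_2).$$

Their factorization (III.2.B) is a plain law with $Q-T-S$ Markov. Thus $\alpha=0$ and $X_1-U-X_3$ is Markov. Writing their information terms in sans serif, we have

$$\mathsf A=\beta,\quad\mathsf C-\mathsf B=\Delta,\quad(\mathsf K,\mathsf L,\mathsf M)=(E_1,E_2,E_3),$$
$$\mathsf D-\Delta=D_1,\quad\mathsf E-\Delta=D_2,\quad\min\{\mathsf F-\Delta,\mathsf G\}=D_3.$$

Set $(\rho,\sigma,r_1,r_2)=(R_{1P},R_{2P},R'_{1B},R'_{22})$. Their binning constraints (III.2.D) read $R'_{2P}\ge\beta$, $r_1\ge0$, $r_2\ge\gamma_0$ and $r_1+r_2\ge\gamma$. Lines 1, 2 and 4 of (III.2.E) then imply (4a)–(4c), and (III.2.F) implies (4d)–(4f).

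If all six hold, then (3) follows from (a), (e) and the sums (a)+(f), (a)+(e), (b)+(d), (c)+(d) and (b)+(d)+(f).

Their dropping rules leave two other cases. If (a) fails, then $R_1=\rho=0$. If (a) holds and (b) fails, then $\rho=R_1$, $r_1=0$ and $\sigma>D_2$, so $R_1\le D_1-D_2=I(U;Y_1)$. In both cases,

$$R_1\le I(U;Y_1),\quad R_2\le E_2-\beta-\gamma_0,\quad R_1+R_2\le E_1-\beta-\gamma_0.\tag{7}$$

Keep the inputs, make $\hat Y$ constant, and take

$$T^*=Q^*=Q,\quad U^*=C^*=(U,Q),\quad S^*=V^*=(S,Q),\quad Z^*=Z.$$

This is a plain law with $X_1-U^*-X_3$ Markov. It has $\alpha^*=\beta^*=0$, $\gamma_0^*=\gamma^*=\beta+\gamma_0$, $E_1^*=E_1$ and $E_2^*=E_3^*=E_2$. Also $D_1^*\ge I(U;Y_1)$ and $D_2^*,D_3^*\ge0$. So (7) implies (3) for this law. ∎

### B. Product Extensions of the Chu–Su Region

Consider an additive Z-CIFC-UDC with $Y_2=N=X_2\in\mathbb G$ and $|\mathcal X_3|\le|\mathbb G|$. For a law $\mu$ of $(X_a,X_3)$, put

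$$F(\mu)=I(X_a,X_3;X_3,Y_a)=H(X_3)+I(X_a;Y_a|X_3).$$

Let $F_0$ be the maximum of $F$ over product laws.

Our main example is the *orthogonality gate*. Here $q$ is prime, $1\le d<q$, and

$$X_a,X_3\in\mathbb G=\mathbb F_q^d,\qquad Y_a=X_a\,\mathbf 1\{\langle X_a,X_3\rangle=0\}.\tag{8}$$

***Lemma 3:*** *For the gate (8), $F_0\le(d+11)\log q$.*

The proof is in Appendix (E).

***Theorem 5:*** *For an additive Z-CIFC-UDC with $Y_2=N=X_2\in\mathbb G$ and $|\mathcal X_3|\le|\mathbb G|$, every pair in $\mathcal R_{CS}^\infty$ satisfies*

$$R_1+2R_2\le2\lambda+F_0.\tag{9}$$

*Moreover:*

*(i) If $X_a$ is binary and the channels $p(y_a|\cdot,x_3)$, $x_3\in\mathcal X_3$, have no common capacity-achieving input, then $\mathcal R_{CS}^\infty\subsetneq\mathcal R_0$.*

*(ii) For the deterministic channel given by (8), at $R_2=(d-1)\log q$, the region $\mathcal R_0$ contains $R_1=2d\log q$, whereas $\mathcal R_{CS}^\infty$ requires $R_1\le(d+13)\log q$.*

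*Proof:* Apply Theorem 4 to $\omega^{\otimes\ell}$, so that inputs and outputs are now vectors of length $\ell$. We have $E_1\le\ell\lambda$ and $D_2\le I(V,X_1,X_3;Y_1|U)$. Further,

$$E_3-\gamma\le I(Z;Y_2|V,X_3)\le H(X_2|V,X_1,X_3)=I(X_2;Y_1|V,X_1,X_3).$$

The first step uses $\gamma=I(Z;V|C,X_3)$. The second uses the independence of $X_1$ and $X_2$ given $(V,X_3)$. The last holds because $(X_1,Y_1)$ determines $X_2$. The last line of (3) now gives

$$\ell(R_1+2R_2)\le\ell\lambda+I(X_1,X_2,X_3;Y_1|U)\le2\ell\lambda+\sum_{i=1}^{\ell}I(X_{ai},X_{3i};X_{3i},Y_{ai}|U).$$

Each summand is at most $F_0$, because $X_1-U-X_3$ is Markov. This proves (9).

Next take $T$ constant and $K=X_2$ uniform in Theorem 2. For every $\mu$, the region $\mathcal R_0=\mathcal C$ contains all nonnegative pairs with

$$R_2\le\lambda-I_\mu(X_a;X_3),\qquad R_1+R_2\le\lambda+F(\mu).\tag{10}$$

(i) Theorems 1 and 4 give $\mathcal R_{CS}^\infty\subseteq\mathcal C$. By (9) and (10), it suffices to find $\mu$ with $F(\mu)-I_\mu(X_a;X_3)>F_0$.

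Let $\mu_0$ be a product law attaining $F_0$. Its $X_3$ marginal is proportional to $2^{I(X_a;Y_a|X_3=x_3)}$. Its $X_a$ marginal is not a point mass, since some component channel has positive capacity. Hence $\mu_0$ has full support.

Obtain $\mu_1$ by keeping the $X_3$ marginal and using a capacity-achieving input for each $x_3$. By assumption, $F(\mu_1)>F_0$. For $\mu=(1-\epsilon)\mu_0+\epsilon\mu_1$, concavity gives $F(\mu)\ge F_0+\epsilon(F(\mu_1)-F_0)$. On the other hand, $I_\mu(X_a;X_3)\le D(\mu\|\mu_0)=O(\epsilon^2)$. A small $\epsilon$ therefore works. This comparison of a linear gain with a quadratic cost follows [17].

(ii) Let $X_3$ be uniform, and let $X_a$ be uniform on $X_3^\perp$. Then $H(X_a|X_3)\ge(d-1)\log q$. Hence $I_\mu(X_a;X_3)\le\log q$ and $F(\mu)\ge(2d-1)\log q$, so (10) contains the stated pair. The upper bound follows from (9) and Lemma 3. ∎

*Remark 1:* Part (i) has a binary instance. Let $X_a,X_b,X_2,X_3$ be bits, and let $Y_a$ equal $X_a$ or $X_3$ with probability $1/2$ each. The optimal values of $\Pr\{X_a=1\}$ are $2/5$ for $x_3=0$ and $3/5$ for $x_3=1$.

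### C. The CMG Rate

Remove sender 2, and let $X_1=(X_a,X_b,X_c)\in(\mathbb F_q^d)^3$. With $Y_a$ as in (8), define a three-node relay channel by

$$Y_2\text{ uniform on }X_c^\perp,\qquad Y_1=(X_3,\ Y_a,\ X_b+Y_2).\tag{11}$$

***Theorem 6:*** *On the relay channel (11), Theorem 1 achieves $R_1=2d\log q$ with one stored symbol at each transmitter. Every pair in $\mathcal R_{CS}^\infty$ has $R_1\le(d+13)\log q$, and the same bound holds for every normalized product extension of the CMG rate.*

*Proof:* Let $S=V=(X_b,X_c)$ be uniform, with the other auxiliaries constant. Let $(G_1,G_3)$ be an independent copy of $(X_c,Y_2)$, and let $G_2,A_2$ be constant. Set

$$(X_a,X_3)=(G_1,G_3),\qquad(G_1',G_3')=(X_c,Y_2),\qquad A_1'=(G_1',G_3').$$

The gate is always open, so $A_1=(Y_a,X_3)$ is a function of $Y_1$ equal to $(G_1,G_3)$. Stationarity follows. Since $O_1$ determines $S$, we get $D_1=D_2=D_3=2d\log q$. All other terms in (3) vanish.

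For the upper bound, apply Theorem 4 to $\ell$ channel uses. Each relay output has entropy at least $(d-1)\log q$ given the inputs. Therefore $E_1\le\ell\log q$. Since $X_1-U-X_3$ is Markov,

$$D_2\le H(Y_1|U)-H(Y_1|X_1,X_3)\le\ell(F_0+\log q).$$

Now use $\ell R_1\le D_2+E_1$ and Lemma 3. The CMG rate lies in $\mathcal R_{CS}$ by [1, Corollary 6]. ∎

## VI. CONCLUSION

A cognitive sender can correlate the relay with the primary sender by choosing what the relay decodes. The resulting single-letter region contains the Chu–Su region and is the capacity region of the additive Z-CIFC-UDC. On some channels in that class, no product extension of the earlier region recovers the gain. Stationary registers extend the gain to the relay channel and make the bound exact, though without bounds on the alphabet sizes.

## APPENDIX (A): PROOF OF LEMMA 1

Take

$$r_1=\min\{\gamma-\gamma_0,\ D_1-R_1\},\quad r_2=\gamma-r_1,\quad\rho=\min\{R_1,\ E_1-\beta-R_2-r_2\}.$$

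Then $r_1\ge0$ and $r_2=\max\{\gamma_0,\gamma-D_1+R_1\}$. Inequality (e) follows from the bound on $R_2$ and the second sum bound in (3). Since $E_1\ge E_2$, it gives $\rho\ge0$. Inequalities (d) and (f) hold by definition. Inequality (a) is immediate if $\sigma=0$, and otherwise it is the first sum bound.

If $\rho<R_1$, then

$$R_1-\rho+r_1=R_1+R_2+\beta+\gamma-E_1.$$

So (c) is the fourth sum bound, and (b) with $\sigma=0$ is the third. If $\sigma>0$, then (b) reads

$$R_1+2R_2+r_2\le D_2+E_1+E_3-\beta-\gamma.$$

For $r_2=\gamma_0$, this is the last line of (3). For $r_2=\gamma-D_1+R_1$, it is the sum of the first and third sum bounds. ∎

## APPENDIX (B): PROOF OF LEMMA 2

Because $G'$ and $G$ have the same law, at every step $G$ has law $p(g)$ and is independent of the current $(V,Z,\tilde X)$.

Now induct backwards, as in [12]. Suppose that $A'$ has conditional law $p(a'|g')$ given the forward variables up to the current step. Then this step has law $p$. The register $A$ is conditionally independent of earlier forward variables given $G$. By stationarity, its conditional law given $G$ is again the kernel $p(a'|g')$. This continues the induction.

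Suppose that $\omega(y_2|x_1,x_2,x_3)$ does not depend on $x_2$. In a run, $(Y_2,G_3)^\kappa$ is then independent of $Z^\kappa$ given $(S,Q,\tilde X)^\kappa$. The sequence $O_2^\kappa$ is a function of $(Y_2,G_3)^\kappa$ and one terminal register value. Since the driving variables are i.i.d.,

$$\kappa\,I(Z;O_2|S,Q,\tilde X)\le I(Z^\kappa;O_2^\kappa|S^\kappa,Q^\kappa,\tilde X^\kappa)\le\log|\mathcal A_2|.$$

As $\kappa$ is arbitrary, $I(Z;O_2|S,Q,\tilde X)=0$. Also $\beta+\gamma_0=I(Z;S|U)\ge I(Z;S|U,Q,\tilde X)$. Hence

$$R_2\le E_2-\beta-\gamma_0\le I(Z;O_2|S,Q,\tilde X)=0.$$

If there is no dependence on $x_1$ either, the same run argument without $S$ gives $E_1=0$. ∎

## APPENDIX (C): PROBABILITY OF ERROR ANALYSIS

We analyze a system in which the relay always proceeds with the correct indices. It agrees with the real system unless decoder 2 or a point-to-point code errs.

**The Selection Steps**

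We use the likelihood-encoder method [22]. Suppose that $\theta\in\Theta$ is selected with probability proportional to weights $w(\theta)$ of mean one, and let $\bar w$ be their average. The *planted law* of the codebook and $\theta$ is the original codebook law multiplied by $w(\theta)/|\Theta|$. Its total variation distance from the actual law is $\frac12\mathbb E|\bar w-1|$.

For our weights, the planted law is simple. The index $\theta$ is uniform, the selected codewords are drawn according to $p$, and all other codewords are drawn from their parents as in Table I.

Let $w^\circ(\theta)$ equal $w(\theta)$ when the corresponding tuple is typical, and zero otherwise. Suppose that the planted tuple is typical with probability tending to one, and that

$$|\Theta|^{-2}\sum_{\theta,\theta'}\mathbb E[w^\circ(\theta)w(\theta')]\le1+o(1).\tag{12}$$

Then the average of $w^\circ$ has mean $1-o(1)$ and variance $o(1)$. It follows that $\mathbb E|\bar w-1|\to0$.

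For sender 2, the planted tuple is i.i.d. with law $p$. Given the codewords of $\theta$, the mean of $w(\theta')$ is the likelihood ratio of the layers shared by $\theta$ and $\theta'$. If the two values of $m^\circ$ differ, this ratio is one. Otherwise, on typical tuples it is at most $2^{n(\xi+\delta)}$, with $\xi$ as follows.

| Equal indices | Shared layers | $\xi$ |
|---|---|---|
| $m^\circ$ | $S,C$ | $\alpha+\beta$ |
| $m^\circ,k$ | $V$ | $\alpha+\beta$ |
| $m^\circ,l^\circ$ | $S,Z$ | $\alpha+\beta+\gamma_0$ |
| $m^\circ,k,l^\circ$ | $V,Z$ | $\alpha+\beta+\gamma$ |

By (5), the rates of the equal indices sum to at least $\xi+\eta$ in each row. So each row contributes at most $2^{-n(\eta-\delta)}$ to (12). In the degenerate case, the ratio for $(S,Z)$ is identically one, and the last row is covered by $R_k=\gamma+\eta$.

For the quantizer, replace all earlier selections by their planted laws. The block then consists of independent runs. By Lemma 2 and the law of large numbers, the planted tuple is typical with probability tending to one. Pairs with different $h$ contribute at most one to (12). Pairs with equal $h$ contribute at most $2^{-n(R_h-\hat I-\delta)}$.

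We may thus replace all $2B$ selections by their planted laws, in the order in which they are made, at total variation cost $o(1)$. After this replacement, the selected codewords and the outputs of each block are jointly typical with high probability. Given the indices and the selected codewords, the unselected codewords are independent of the outputs.

Consider a tested tuple whose unselected layers form the set $\mathcal B$ and whose selected layers form the set $\mathcal B'$. Counting conditionally typical sequences shows that it passes the test at destination $k$ with probability at most $2^{-n(e-\delta)}$, where

$$e=\sum_{X\in\mathcal B}H(X|\text{parents of }X)-H(\mathcal B|\mathcal B',O_k).\tag{13}$$

The enumeration of terminal register values is absorbed in $\delta$.

**The Decoding Error of Decoder 2**

There is nothing to decode in the degenerate case. Otherwise, let the first wrong index of a candidate be $j_b$, $m_b$ or $l_b$. Then (13) equals $E_1+\alpha$, $E_2$ or $E_3$, respectively. By (4d)–(4f),

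$$R_j+R_m+R_l\le E_1+\alpha+\eta,\quad R_m+R_l\le E_2+\eta,\quad R_l\le E_3.$$

A wrong candidate matches the hash with probability $2^{-2n\eta}$. The union bound therefore vanishes.

**The Decoding Error of Decoder 1**

Assume $R_1>0$. Attach layers to the unknown indices as follows:

$$j:\ T,U;\qquad i:\ S;\qquad m:\ Q,C;\qquad k:\ V;\qquad h:\ \tilde X,\hat Y.$$

Call a set $\mathcal E$ of indices *closed* if it obeys three implications: $j$ implies all indices, $i$ implies $k$, and $m$ implies $k$ and $h$. The unselected layers of a candidate are exactly those attached to the closure of its wrong indices.

For closed $\mathcal E$, let $e(\mathcal E)$ be (13), with $\mathcal B$ the attached layers and $\mathcal B'$ all the others. Let $\Phi(\mathcal E)$ be $e(\mathcal E)$ minus the total rate of $\mathcal E$. The closed sets containing $i$ have the following exponents, by the chain rule and the identity

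$$H(\hat Y|C,\tilde X)-H(\hat Y|V,\tilde X,O_1)=\hat I-\Delta.$$

| $\mathcal E$ | $e(\mathcal E)$ |
|---|---|
| $\{j,i,m,k,h\}$ | $\alpha+\beta+\hat I+D_1$ |
| $\{i,m,k,h\}$ | $\alpha+\beta+\hat I+D_2$ |
| $\{i,k,h\}$ | $\beta+\hat I+I(V,\tilde X;O_1\mid C)-\Delta$ |
| $\{i,k\}$ | $\beta+I(V;O_1,\hat Y\mid C,\tilde X)$ |

Call $j$ *wanted*, and call $i$ wanted if $\rho<R_1$. Otherwise $i$ is constant. By (4a)–(4c), $\Phi(\mathcal E)\ge\eta$ for every closed set containing a wanted index.

Among the closed sets with no wanted index, choose an inclusion-maximal minimizer $\mathcal E^*$ of $\Phi$. Then $\Phi(\mathcal E^*)\le\Phi(\emptyset)=0$. Consequently,

$$\Phi(\mathcal E)>\Phi(\mathcal E^*)\quad\text{for every closed }\mathcal E\supsetneq\mathcal E^*.\tag{14}$$

Because $\mathcal E^*$ is closed, no retained layer has an ignored parent or label. For a wrong candidate, let $\mathcal E$ be the closure of $\mathcal E^*$ together with its wrong indices. By the chain rule, its exponent (13) in the retained test is $e(\mathcal E)-e(\mathcal E^*)$. Such candidates vary only in the indices of $\mathcal E\setminus\mathcal E^*$. Their total probability of passing is therefore at most

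$$2^{-n[\Phi(\mathcal E)-\Phi(\mathcal E^*)-\delta]},$$

which vanishes by (14) for small $\delta$.

Thus the pass started from the true $h_B$ puts the true tuple on the list with high probability. The tuples of the other messages are independent of the list. The probability that any of them is listed is at most $2^{-n\eta}$. ∎

## APPENDIX (D): CONVERSE PART OF THEOREM 2

Consider codes with vanishing error probability. We omit the $o(n)$ terms from Fano's inequality.

Let $\tilde Y^n$ be a second output of $p(y_2|x_2)$ with input $X_2^n$, generated with fresh noise. Let $\tau$ be an independent uniform time, and let single-letter channel variables be those at time $\tau$. Define

$$J=(W_1,X_3^n),\qquad T=(\tau,X_3^{\tau-1}),\qquad K=(\tau,J,N^{\tau-1},\tilde Y_{\tau+1}^n).$$

The sequence $X_3^n$ is a function of $Y_2^n$, and the component noises are independent. Hence $K-X_2-(N,\tilde Y)$ and $T-(X_a,X_3)-Y_a$ are Markov chains with the given channel laws.

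Put $\iota=\frac1nI(W_1;X_3^n)$. The chain rule gives

$$I(X_a;X_3|T)\le\iota\le H(X_3|T)=\tfrac1nH(X_3^n).\tag{15}$$

For the secondary message,

$$nR_2\le I(X_2^n;Y_2^n|W_1)=I(X_2^n;Y_2^n)-I(W_1;Y_2^n)\le n[I(X_2;\tilde Y)-\iota].\tag{16}$$

Given $J$, the sequence $Y_a^n$ is a memoryless channel output that is independent of $N^n$. Expanding $I(W_1;Y_1^n)$ over the three components of $Y_1$ therefore gives

$$nR_1\le n[\iota+I(X_a;Y_a|X_3,T)+\lambda]-H(N^n|J).\tag{17}$$

Since $H(N^n|J)\ge nH(N|K)$, we obtain $R_1\le\Gamma+\iota$. Together with (15) and (16), this proves lines 1, 2 and 4 of (6), with $\tilde Y$ in place of $Y_2$.

For line 3, the Csiszár sum identity [14] gives

$$H(N^n|J)=H(\tilde Y^n|J)+n[H(N|K)-H(\tilde Y|K)].$$

The triples $(W_1,X_2^n,\tilde Y^n)$ and $(W_1,X_2^n,Y_2^n)$ have the same law. So the first inequality of (16) yields

$$H(\tilde Y^n|J)\ge H(\tilde Y^n|W_1)-H(X_3^n|W_1)\ge n[R_2+H(\tilde Y|X_2)-H(X_3|T)+\iota].$$

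Substituting both relations into (17) gives

$$R_1+R_2\le\Gamma+H(X_3|T)+I(X_2;\tilde Y|K).$$

Each information term depends only on $p(t,x_a,x_3)$ or only on $p(k,x_2)$. We may therefore take their product and rename $\tilde Y$ as $Y_2$.

Carathéodory's theorem gives the cardinality bounds. For $T$ we preserve three information terms. For $K$ we preserve $p(x_2)$, $H(N|K)$ and $H(Y_2|K)$. Compactness then removes the vanishing Fano terms. ∎

## APPENDIX (E): PROOF OF LEMMA 3

Let $X_a\sim f$ and $X_3\sim g$ be independent. Partition $\mathbb F_q^d$ into

$$\mathcal B_i=\{a:q^{-i-1}<f(a)\le q^{-i}\}\quad(0\le i<d),\qquad\mathcal B_d=\{a:f(a)\le q^{-d}\}.$$

Put $\mathcal L_i=\{x:g(x)\le q^{i-d-3}\}$. Then $|\mathcal B_i|\le q^{i+1}$ and $|\mathcal L_i^c|\le q^{d+3-i}$.

The indicator of $\langle a,x\rangle=0$ is the average of $\chi(\langle a,x\rangle)$ over the $q$ additive characters $\chi$ of $\mathbb F_q$. For nontrivial $\chi$, this matrix has orthogonal rows and operator norm $q^{d/2}$. As in Lindsey's lemma, it follows that

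$$\begin{aligned}\Pr\{X_a\in\mathcal B_i,\ X_3\in\mathcal L_i,\ \langle X_a,X_3\rangle=0\}&\le f(\mathcal B_i)/q+q^{d/2}\|f\mathbf 1_{\mathcal B_i}\|_2\|g\mathbf 1_{\mathcal L_i}\|_2\\&\le f(\mathcal B_i)/q+q^{-3/2}\sqrt{f(\mathcal B_i)}.\end{aligned}$$

By Cauchy–Schwarz and $d+1\le q$, these events have total probability at most $2/q$.

Outside them, either $Y_a=0$ or $(X_a,X_3)\in\bigcup_i\mathcal B_i\times\mathcal L_i^c$. In that case $(X_3,Y_a)$ takes at most $q^d+(d+1)q^{d+4}\le2q^{d+5}$ values. Therefore

$$F=H(X_3,Y_a)\le1+\log(2q^{d+5})+\frac2q\cdot2d\log q\le(d+11)\log q.\qquad∎$$
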